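# The Heat of an Echo: Quantum Limits on Time Reversal in Self-Learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Echo Backpropagation trains an unknown time-reversible device by making its fields retrace their evolution. Retracing is logically reversible, so Landauer's principle alone puts no price on it. We show that quantum mechanics does. Let a field of $n$ modes cross an unknown lossless reciprocal medium. An arbitrary apparatus then tries to undo this, with unlimited energy, entanglement and feedback, and with $\kappa$ traversals of the medium in total. We prove that the outcome is always equivalent to a measurement that spares at most $\kappa$ modes. The echo therefore adds one quantum of noise to each of the other $n-\kappa$ modes. For bright signals, a cyclic apparatus releases a heat of at least $k_BT-\hbar\omega/(e^{\hbar\omega/k_BT}-1)$ for each of them, the difference between equipartition and Planck's law. Phase conjugation attains the bounds on noise and on lost information to within two modes. We also construct a time-reversal mirror that dissipates $O(k_BT)$ per mode for nonlinear devices, and whose heat for passive linear devices vanishes in the classical limit.

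## I. Introduction

The main reason to train a neural network inside a physical system is to save energy. A lossless device evaluates a complicated function without dissipation. If it could also be trained at little cost, it would escape a large part of the energy budget of digital machine learning.

López-Pastor and Marquardt [1] proposed a general way to train such devices. In Hamiltonian Echo Backpropagation (HEB), an evaluation field of $N$ modes and a learning field of $M$ modes cross an unknown nonlinear core. They are then phase-conjugated and sent back. A weak error signal riding on this echo imprints the gradient of the cost function on the learning field. The external operations depend neither on the Hamiltonian nor on the state of the learning field.

In this scheme the core is ideally free, and the energy is spent outside it. Reference [1] argues that time reversal must dissipate, because it is not a canonical transformation. It estimates the unavoidable cost of a step as $O(N+M)$. These statements describe a particular mirror, however, and no lower bound is proved. Nor is it clear that one exists. A perfect echo is the identity map and erases nothing. A better apparatus might use squeezed light, a quantum computer or additional passes through the core, and produce an echo with no noise and no heat.

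In this work we show that no such apparatus exists unless the number of passes is comparable to the number of modes. The reason is structural: an unknown medium that is traversed $\kappa$ times acts, on average, as a measurement of all but $\kappa$ modes, however bright the light. From this we obtain sharp limits on noise and information loss, and a lower bound on heat. We then show that the classical argument yields no floor, by constructing a mirror whose heat tends to zero as $\hbar\omega/k_BT\to0$. The linear cost anticipated in Ref. [1] is real, and its origin is quantum.

Section II reviews earlier work, and Sec. III states the assumptions and results. Sections IV and V prove the lower bounds. Section VI gives implementations that approach them.

## II. Self-learning machines and time reversal

### Echo learning

Phase conjugation was proposed for optical learning by Wagner and Psaltis [2]. Since Ref. [1], echo learning has been extended to recurrent models [3]. Conditions for exact physical gradients have been identified [4,5], and an approximate method for dissipative scattering systems has been developed [6]. These works are classical and do not bound the cost of the echo. Shot-noise limits have been worked out for specific optical schemes [7], but not for an arbitrary apparatus.

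### Reversing states and reversing evolutions

Conjugating an unknown quantum *state* necessarily adds noise [8]. This does not settle our problem. HEB uses conjugation only as a means to undo an *evolution*, which is a unitary task. The task can be done without noise once the medium has been fully characterized.

Reversal of unknown unitaries has been studied in the query model. Conjugating a $d$-dimensional unitary exactly takes $d-1$ queries, and the optimal fidelity with fewer is known [9]. Inversion from forward queries takes about $d^2$ queries [10,11], and Ref. [11] also counts the queries needed to reset the memory exactly. Missing inverses are known to limit quantum estimation as well [12].

These are the closest earlier results. Their lower bounds count particles, and they become void for a linear medium probed with bright light, where a single pass contains arbitrarily many queries. Our bounds count passes and hold at any energy.

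### Ideas we use

We treat the unknown medium as a quantum register that keeps a record, as in the compressed-oracle method [13]. We measure that record with highest-weight coherent states, as in Keyl's tomography [14]. The noise and fidelity values that emerge are the known benchmarks for measure-and-prepare schemes [15]. The new statement is that every apparatus is held to these benchmarks on all but $\kappa$ modes.

## III. Overview of the results

### A. Requirements

**The medium.** Let $\mathcal F$ be the Fock space of $n$ modes. For a contraction $Z$ on $\mathbb C^n$, write $\Gamma(Z)=\bigoplus_m\mathrm{Sym}^m(Z)$. A lossless reciprocal medium with transmission matrix $U\in\mathrm U(n)$ acts as $\Gamma(U)$ in the forward direction and as $\Gamma(U^{\mathsf T})$ in the backward direction. Each such use is a *traversal*. We draw $U$ from the Haar measure. A bound on the average then applies to any procedure that has to work for all media.

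This also covers nonlinear cores. Take any time-reversible core $G$, known or unknown, and place it behind an unknown reciprocal coupler. The result is the time-reversible core $\Gamma(U^{\mathsf T})\,G\,\Gamma(U)$. Then $k$ passes through it are $2k$ traversals, and $G$ can be counted as part of the apparatus.

**The apparatus.** The field first traverses the medium in the forward direction. After that, the apparatus may do anything to it. The apparatus may also send any other light through the medium, before or after, in either direction. The direction may be chosen adaptively. The total number of traversals, including that of the field, is at most $\kappa$, with $1\le\kappa<n$.

After purifying all ancillas and deferring all measurements, the procedure is an isometry

$$V(U)=L(U)\,\Gamma(U):\mathcal F\to\mathcal K. \tag{1}$$

Here $L(U)$ is a product of $\kappa-1$ traversals and of isometries that do not depend on $U$. The separable Hilbert space $\mathcal K$ contains the entire apparatus and its environment. The averaged process is

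$$\mathcal N(\rho)=\int dU\;V(U)\,\rho\,V(U)^\dagger. \tag{2}$$

**The field.** As in HEB, the apparatus does not know the field amplitudes $\alpha\in\mathbb C^n$. We store them in a classical register $A$, with distribution $p(\alpha)=(\pi\sigma^2)^{-n}e^{-|\alpha|^2/\sigma^2}$. The field state $\rho_\alpha$ is a thermal state with $\bar n\ge0$ quanta per mode, displaced by $\alpha$. If the apparatus knows the training data but not the learning field, one takes $n=M$. Otherwise $n=N+M$.

**The cycle.** To define heat, we include a bath in a Gibbs state at temperature $T$. Given $\alpha$, the field, the apparatus and the bath start uncorrelated and with finite entropies. All operations on them are unitary.

The procedure above is followed by a reset. The reset may read $A$ but does not use the medium. For every $\alpha$, it returns the field and the apparatus to their initial state. The heat $Q$ is the mean increase of the bath energy over the whole cycle.

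### B. Statements

For a subspace $W\subset\mathbb C^n$, let $P_W$ project onto the states in which all modes orthogonal to $W$ are empty.

**Theorem 1 (the medium measures the field).** *For every apparatus there are operators $K_j:\mathcal F\to\mathcal K$ and subspaces $W_j$ of dimension $\kappa$, indexed by a measure space, such that*

$$\mathcal N(\rho)=\int dj\;K_j\,\rho\,K_j^\dagger,\qquad K_j=K_jP_{W_j}. \tag{3}$$

By the polar decomposition, $\mathcal N$ is therefore a measurement that leaves the field in $\kappa$ modes, followed by an operation that depends on the outcome.

We use natural logarithms and define

$$\varphi(x)=x\ln(1+1/x),\qquad g(x)=\ln(1+x)+\varphi(x).$$

The function $g(x)$ is the entropy of a thermal mode with $x$ quanta. The function $\varphi$ increases from 0 to 1 and obeys $1-\varphi(x)\le1/(2x)$.

**Theorem 2 (noise).** *Let $\bar n=0$ and $s^2=\sigma^2/(1+\sigma^2)$. Let $b_1,\dots,b_n$ be the modes in which the echo is returned. Averaged over $\alpha$ and $U$, its noise and its fidelity with $|\alpha\rangle$ satisfy*

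$$\sum_i\big\langle(b_i-\alpha_i)^\dagger(b_i-\alpha_i)\big\rangle\ge(n-\kappa)s^2,\qquad \mathrm{Fid}\le(1+s^2)^{-(n-\kappa)}. \tag{4}$$

*If the field is instead one half of $n$ two-mode squeezed vacua with $x$ quanta per mode, its entanglement with the other half starts at $n\,g(x)$. Afterwards, the entanglement of formation between $\mathcal K$ and the other half is at most $\kappa\,g(nx/\kappa)$.*

Let $\Delta=I(A{:}\mathcal F)-I(A{:}\mathcal K)$ be the loss of mutual information with the register. This information is lost even to someone who holds the whole apparatus and its environment.

**Theorem 3 (heat).** *For every apparatus,*

$$\Delta\ge(n-\kappa)\big[1-\varphi(\bar n)\big]-\frac{n}{2\sigma^2}, \tag{5}$$

*and every cycle has $Q\ge k_BT\,\Delta$. If the noise of the field is thermal at the bath temperature, so that $\bar n=(e^{\hbar\omega/k_BT}-1)^{-1}$, this reads*

$$\boxed{\;Q\ge(n-\kappa)\left[k_BT-\frac{\hbar\omega}{e^{\hbar\omega/k_BT}-1}\right]-\frac{n\,k_BT}{2\sigma^2}\;} \tag{6}$$

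The last term disappears for bright signals. The bracket approaches $k_BT$ when $\hbar\omega\gg k_BT$, as in optics. It approaches the zero-point energy $\hbar\omega/2$ when $\hbar\omega\ll k_BT$.

For the upper bounds we need a class of nonlinear cores. Let $z=(q,p)\in\mathbb R^{2n}$, in units with $[q_i,p_i]=i$. We say that a core has *stiffness* $\beta$ if one pass is the unit-time evolution under

$$H=\tfrac12z^{\mathsf T}Bz+\sum_lV_l(z),\qquad H(q,-p)=H(q,p),\qquad \|B\|+\sum_l\sup\|\nabla^2V_l\|\le\beta .$$

The sum is finite, and each $V_l$ is a bounded smooth function of a commuting set of quadratures. The class allows arbitrary linear couplings and local nonlinearities such as Josephson terms.

**Theorem 4 (attainability).**

*(a) For $\kappa\ge2$, there are procedures that come arbitrarily close to noise $(n-\kappa+2)s^2$ and fidelity $(1+s^2)^{-(n-\kappa+2)}$ at $\bar n=0$. For every $\bar n$, they come arbitrarily close to $\Delta\le(n-\kappa+2)[1-\varphi(\bar n)]$.*

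*(b) There is a fixed mirror for which the two-pass echo can be completed to a cycle with $Q\le(7+4\beta)\,n\,k_BT$, for every core of stiffness $\beta$ and every $\sigma$.*

*(c) For passive linear media and $\bar n\ge2$, a mirror of the same type gives $Q\le C\,n\,k_BT\,\bar n^{-1/3}\ln\bar n$, with a universal constant $C$.*

## IV. Analysis of the echo

We now prove Theorem 1. We use three standard facts about $\mathrm U(n)$ [16].

- **Peter–Weyl.** The space $L^2(\mathrm U(n))$ is the orthogonal sum of the spaces $\mathcal H_\mu$ spanned by the matrix elements of the irreducible representations $\pi_\mu$, of dimension $d_\mu$.
- **Highest weights.** The representation $\pi_\mu$ has a unit vector $v_\mu$ on which $\mathrm{diag}(z_1,\dots,z_n)$ acts as $\prod_iz_i^{\mu_i}$.
- **Pieri's rule.** A tensor product of $\kappa$ symmetric powers of the defining representation contains only partitions $\mu$ with $\mu_{\kappa+1}=\dots=\mu_n=0$. We say that such a $\mu$ has at most $\kappa$ rows.

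### A. The record kept by the medium

Define the isometry

$$\mathcal V:\mathcal F\to L^2(\mathrm U(n))\otimes\mathcal K,\qquad(\mathcal V\phi)(U)=V(U)\phi .$$

Then $\mathcal N(\rho)$ is the partial trace of $\mathcal V\rho\mathcal V^\dagger$ over the first factor, which we call the record.

The record occupies only the spaces $\mathcal H_\mu$ with at most $\kappa$ rows. To see this, project onto at most $m_0$ photons at each traversal. The truncated version of $V(U)\phi$ is a finite sum of fixed vectors, each multiplied by a product of $\kappa$ matrix elements of symmetric powers of $U$. Backward traversals are included, since $\mathrm{Sym}^m(U^{\mathsf T})$ is the transpose of $\mathrm{Sym}^m(U)$ in the Fock basis. Pieri's rule gives the claim for the truncated vector.

As $m_0\to\infty$, the truncated vector converges to $V(U)\phi$ for every $U$, with norm at most $\|\phi\|$. It therefore converges in $L^2$, and the claim follows.

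Brighter light makes the rows longer, but each traversal adds at most one row.

### B. Measuring the record

For each $\mu$ with at most $\kappa$ rows, choose an orthonormal basis $u_a$ of the representation space. For $j=(\mu,a,\gamma)$ with $\gamma\in\mathrm U(n)$, put

$$f_j(U)=d_\mu\,\big\langle u_a,\;\pi_\mu(U)\,\pi_\mu(\gamma)\,v_\mu\big\rangle .$$

Schur's lemma gives $d_\mu\int d\gamma\;\pi_\mu(\gamma)|v_\mu\rangle\langle v_\mu|\pi_\mu(\gamma)^\dagger=1$. Together with Schur orthogonality, this shows that $\sum_a\int d\gamma\,|f_j\rangle\langle f_j|$ is the projector onto $\mathcal H_\mu$.

The vectors $f_j$ thus resolve the identity on the support of the record. The first part of Eq. (3) follows, with $\int dj=\sum_{\mu,a}\int d\gamma$ and

$$K_j=\int dU\;\overline{f_j(U)}\;V(U). \tag{7}$$

### C. Each outcome involves only $\kappa$ modes

Let $W_j$ be the span of the first $\kappa$ columns of $\gamma$. Let $h_z$ be the matrix that acts as 1 on $W_j$ and as $z$ on its orthogonal complement.

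For $|z|=1$, the matrix $\gamma^{-1}h_z\gamma=\mathrm{diag}(1,\dots,1,z,\dots,z)$ fixes $v_\mu$, because $\mu$ has at most $\kappa$ rows. Hence $f_j(Uh_z)=f_j(U)$. By invariance of the Haar measure,

$$K_j=\int dU\;\overline{f_j(U)}\;V(Uh_z)\qquad\text{for all }|z|=1. \tag{8}$$

The dependence of $V(Uh_z)$ on $z$ enters only through the traversals

$$\Gamma(Uh_z)=\Gamma(U)\Gamma(h_z),\qquad\Gamma\big((Uh_z)^{\mathsf T}\big)=\Gamma(h_z^{\mathsf T})\Gamma(U^{\mathsf T}).$$

Both $\Gamma(h_z)$ and $\Gamma(h_z^{\mathsf T})$ have the form $z^{\hat m}$, with $\hat m$ a photon-number operator. They are contractions for $|z|\le1$, strongly continuous there, and holomorphic for $|z|<1$. The same is then true of $V(Uh_z)$.

We average Eq. (8) over the unit circle. By the mean value property, this replaces $z$ by 0. Since $\Gamma(h_0)=P_{W_j}$, Eq. (1) gives

$$K_j=\int dU\;\overline{f_j(U)}\;L(Uh_0)\,\Gamma(U)\,P_{W_j}.$$

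Therefore $K_j=K_jP_{W_j}$, which proves Theorem 1. ∎

The proof shows why time-reversal symmetry does not help. It gives access to $U^{\mathsf T}$, which is holomorphic in $U$. A true inverse $U^\dagger$ would bring in $\bar z$, and the last step would fail.

## V. Noise, information and heat

For a given outcome $j$, we split $\alpha=\alpha_W+\alpha_\perp$ into its components along and orthogonal to $W=W_j$.

### A. Noise

For a coherent state, Eq. (3) gives

$$K_j|\alpha\rangle=e^{-|\alpha_\perp|^2/2}\,K_j|\alpha_W\rangle .$$

Multiply the resulting probability by $p(\alpha)$ and condition on $j$. The vector $\alpha_\perp$ is then a centered Gaussian with variance $(1+\sigma^{-2})^{-1}=s^2$ in each of $n-\kappa$ modes. It is independent of $\alpha_W$ and of the output state.

The sum in Eq. (4) does not depend on the mode basis, so we may keep only the output modes orthogonal to $W$. Their cross terms with $\alpha_\perp$ average to zero. They contribute their own mean photon number plus $(n-\kappa)s^2$, which proves the noise bound.

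For the fidelity, we use $|\alpha\rangle\langle\alpha|\le1_W\otimes|\alpha_\perp\rangle\langle\alpha_\perp|$. The conditional average of the last factor is a thermal state with $s^2$ quanta per mode. Its largest eigenvalue is $(1+s^2)^{-(n-\kappa)}$.

For the entangled input, let $\tau_x$ be the reduced state of the field. It is a function of the total photon number and so commutes with $P_W$. Outcome $j$ leaves a pure joint state, in which the other half has reduced state proportional to

$$\big(\tau_x^{1/2}K_j^\dagger K_j\,\tau_x^{1/2}\big)^{\mathsf T}.$$

This state occupies only $\kappa$ modes. If its mean photon number is $m_j$, its entropy is at most $\kappa\,g(m_j/\kappa)$. The average of $m_j$ is $nx$, and $g$ is concave. This completes the proof of Theorem 2. ∎

### B. Information

The average input $\tau=\int d\alpha\,p(\alpha)\rho_\alpha$ is thermal with $\sigma^2+\bar n$ quanta per mode. Hence

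$$I(A{:}\mathcal F)=n\big[g(\sigma^2+\bar n)-g(\bar n)\big]. \tag{9}$$

We bound the output information by a classical relative entropy, following the idea behind the maximal quantum divergence [17]. Put

$$t=\frac{\bar n}{1+\bar n},\qquad u=\frac{\sigma^2+\bar n}{1+\sigma^2+\bar n},\qquad r=\frac tu,\qquad c=\frac{1-t}{1-u}.$$

Appendix A shows that, for a single mode,

$$\rho_\alpha=c\,e^{|\alpha|^2/\sigma^2}\;\tau^{1/2}D(\lambda\alpha)\,r^{a^\dagger a}\,D(\lambda\alpha)^\dagger\,\tau^{1/2}. \tag{10}$$

Here $D$ is the displacement operator and $\lambda>0$ is a constant.

We apply Eq. (10) to the modes in $W$. The other modes are projected onto the vacuum. There, the ratio of $\langle0|\rho_{\alpha_\perp}|0\rangle$ to $\langle0|\tau|0\rangle$ is $c^{\,n-\kappa}e^{-|\alpha_\perp|^2/(1+\bar n)}$.

Let $|m\rangle$ run over the Fock basis of $W$, with total photon number $|m|$. Define

$$w_{jm}(\alpha)=K_j\,\tau^{1/2}D(\lambda\alpha_W)|m\rangle,\qquad X_{jm}(\alpha)=c^{\,n}\,r^{|m|}\exp\!\left(\frac{|\alpha|^2}{\sigma^2}-\frac{|\alpha_\perp|^2}{s_1^2}\right),$$

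where $s_1^{-2}=\sigma^{-2}+(1+\bar n)^{-1}$. Then

$$\mathcal N(\rho_\alpha)=\int dj\sum_mX_{jm}\,|w_{jm}\rangle\langle w_{jm}|,\qquad\mathcal N(\tau)=\int dj\sum_m|w_{jm}\rangle\langle w_{jm}| .$$

For fixed $\alpha$, these are two mixtures of the same pure states, with likelihood ratio $X_{jm}$. The mutual information is the average over $\alpha$ of the relative entropy between them. Monotonicity of relative entropy therefore gives

$$I(A{:}\mathcal K)\le\mathbb E\ln X, \tag{11}$$

where $(\alpha,j,m)$ has probability density $p(\alpha)\,X_{jm}(\alpha)\,\|w_{jm}(\alpha)\|^2$. Three properties of this law determine the expectation.

1. The marginal of $\alpha$ is $p$, because $\mathcal N$ preserves the trace. Thus $\mathbb E|\alpha|^2=n\sigma^2$.

2. The density depends on $\alpha_\perp$ only through $e^{-|\alpha_\perp|^2/s_1^2}$. Thus $\mathbb E|\alpha_\perp|^2=(n-\kappa)s_1^2$.

3. The product $pX$ does not depend on $\alpha_W$. Moreover, $\int d\alpha_W\,D(\lambda\alpha_W)|m\rangle\langle m|D(\lambda\alpha_W)^\dagger$ is the same multiple of the identity on the modes of $W$ for every $m$. So $m$ has weight proportional to $r^{|m|}$, and $\mathbb E|m|=\kappa\bar m$ with $\bar m=r/(1-r)$.

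Since $\bar m\ln r=-\varphi(\bar m)$, we obtain

$$\mathbb E\ln X=n\ln c+n-(n-\kappa)-\kappa\,\varphi(\bar m)\le n\ln c+\kappa\big[1-\varphi(\bar n)\big]. \tag{12}$$

The last step uses $r\ge t$, which implies $\bar m\ge\bar n$. When $\bar n=0$, only $m=0$ occurs and the same formula holds.

We subtract Eq. (12) from Eq. (9) and use $c=(1+\sigma^2+\bar n)/(1+\bar n)$. This gives

$$\Delta\ge(n-\kappa)\big[1-\varphi(\bar n)\big]-n\big[1-\varphi(\sigma^2+\bar n)\big],$$

which implies Eq. (5).

### C. Heat

Let $Y$ consist of the field, the apparatus and the bath, with all states averaged over $U$. Write $S$ for the von Neumann entropy.

Before the reset, the evolution of $Y$ is a mixture of unitaries that do not depend on $\alpha$. Hence $S(Y)$ does not decrease. The information $I(A{:}Y)$ starts at $I(A{:}\mathcal F)$ and ends at no more than $I(A{:}\mathcal K)$, since $\mathcal K$ contains $Y$. Thus

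$$S(Y|A)=S(Y)-I(A{:}Y)$$

increases by at least $\Delta$.

The reset is a unitary controlled by $\alpha$, so it preserves $S(Y|A)$. At the end, the field and the apparatus have their initial conditional entropy. By subadditivity, the entropy of the bath has increased by at least $\Delta$.

The initial Gibbs state of the bath minimizes its free energy, so $Q\ge k_BT\Delta$. This last step is the usual derivation of Landauer's principle [18].

For the Planck occupation, $\ln(1+1/\bar n)=\hbar\omega/k_BT$. Hence $k_BT\varphi(\bar n)=\hbar\omega\bar n$, which gives Eq. (6). This proves Theorem 3. ∎

## VI. Implementations

### A. Phase conjugation is optimal

We first prove Theorem 4(a). A backward traversal of a very bright coherent state $\bar y$, followed by heterodyne detection, determines $U^\dagger y$ to any desired accuracy.

Use $\kappa-2$ traversals in this way to find the preimages of $\kappa-2$ orthonormal output modes. After the field has crossed the medium, rotate these modes back with an interferometer. Heterodyne the remaining $n-\kappa+2$ modes, with outcome $y$. Use the last traversal to find $U^\dagger y$. This vector has the distribution of a heterodyne measurement of the corresponding *input* modes.

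For $\bar n=0$, prepare these modes in the coherent state $s^2U^\dagger y$. Its amplitude error is Gaussian with variance $s^2$ per mode. This gives the stated noise and fidelity.

For general $\bar n$, the record $U^\dagger y$ retains information $\ln c$ per mode. The loss per measured mode is $\varphi(\sigma^2+\bar n)-\varphi(\bar n)$, which is at most $1-\varphi(\bar n)$. ∎

For $\kappa=2$ this is the echo of Ref. [1], with high gain in the first conjugation and a compensating attenuation in the second. No quantum apparatus with two traversals improves on it by more than two modes.

### B. A mirror that keeps almost no record

A parametric mirror leaves a copy of the field in its ancillas, and the entropy of this copy grows with the brightness. The following mirror leaves at most one bit per mode. It is a quantum version of a retroreflector array, which reverses momenta exactly at the price of a small shift in position [19].

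**Construction.** Fix $0<\eta\le1/4$ and divide the $q$ axis into cells of width $\ell=\eta^{-1/2}$. The centers are $q_k=q_0+k\ell$, where the offset $q_0$ is uniformly random and is kept by the apparatus. Around each cell boundary, place a *ramp* of width $2\eta\ell$.

Let $\vartheta(q)$ equal 0 in even cells and $\pi/2$ in odd cells, with linear interpolation across the ramps. Let $\chi_k$ be the restriction, to cell $k$ and its two ramps, of $\cos\vartheta$ for even $k$ and of $\sin\vartheta$ for odd $k$. Then

$$\sum_k\chi_k^2=1,\qquad\sum_k(\chi_k')^2=(\vartheta')^2\le\Big(\frac{\pi}{4\eta\ell}\Big)^2 .$$

Let $(R_k\psi)(q)=\psi(2q_k-q)$, and couple the mode to one qubit by

$$\mathcal M_0\psi=\sum_kR_k(\chi_k\psi)\otimes|k\bmod2\rangle .$$

Each $R_k$ preserves the support of $\chi_k$, and supports of equal parity are disjoint. Thus $\mathcal M_0$ is an isometry.

The mirror $\mathcal M$ is $\mathcal M_0$ followed by a rotation of the qubit, controlled by $q$, that takes $\cos\vartheta|0\rangle+\sin\vartheta|1\rangle$ to $|0\rangle$. The qubit ends in $|0\rangle$ unless $q$ lies on a ramp. Because $q_0$ is random, it is excited with probability at most $2\eta$, for any input.

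**Accuracy.** The reflection $R_k$ moves $q$ by at most $(1+2\eta)\ell$ on the support of $\chi_k$. It also anticommutes with $p$. The only errors in $p$ come from the derivatives $\chi_k'$ and from the qubit rotation, and each has norm at most $\pi/(4\eta\ell)$. Hence

$$\|q\mathcal M-\mathcal Mq\|^2+\|p\mathcal M+\mathcal Mp\|^2\le\frac{9\ell^2}{4}+\frac{\pi^2}{4\eta^2\ell^2}\le\frac5\eta. \tag{13}$$

For a state $\rho$ and a point $z\in\mathbb R^{2n}$, define

$$\delta(\rho,z)^2=\sum_i\mathrm{tr}\,\rho\,(\hat z_i-z_i)^2 .$$

Apply a mirror to every mode, and replace the reference point $(q,p)$ by $(q,-p)$. By Eq. (13) and the triangle inequality, $\delta$ increases by at most $\sqrt{5n/\eta}$.

Next apply a pass through the core, and move the reference point along the classical flow. This multiplies $\delta$ by at most a factor $\Lambda$. For a passive linear medium $\Lambda=1$. For a core of stiffness $\beta$, Appendix B gives $\Lambda=e^\beta$.

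The echo consists of a pass, a mirror, a second pass and a second mirror. By time-reversal symmetry, the reference point returns to its starting value. Initially $\delta^2=n(2\bar n+1)$. After subtracting $\alpha$, the returned field therefore has on average at most $\bar n'$ quanta per mode, where

$$\sqrt{\bar n'+\tfrac12}=\Lambda^2\sqrt{\bar n+\tfrac12}+(\Lambda+1)\sqrt{\frac{5}{2\eta}}. \tag{14}$$

**Reset.** Displace the field by $-\alpha$. Tune the mode frequencies so that their equilibrium occupation is $\bar n'$. Tune the qubit gaps so that their equilibrium excitation probability is $2\eta$.

Now bring both into contact with the bath. This releases no heat on average, since neither has more than its equilibrium energy. Finally, return them isothermally to their initial states and restore the displacement. In the slow limit,

$$\frac{Q}{n\,k_BT}\le g(\bar n')-g(\bar n)+2h_2(2\eta), \tag{15}$$

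where $h_2$ is the binary entropy.

For Theorem 4(b), take $\eta=1/4$. Equation (14) gives $\bar n'+\frac12\le100\Lambda^4(\bar n+\frac12)$. The function $g(x)-\ln(x+\frac12)$ lies between $\ln2$ and 1. The right side of Eq. (15) is thus at most $4\beta+\ln100+1+\ln2$, which is less than $4\beta+7$.

For Theorem 4(c), take $\Lambda=1$ and $\eta=\bar n^{-1/3}/4$. Then $\bar n'-\bar n=O(\bar n^{2/3})$. By concavity,

$$g(\bar n')-g(\bar n)\le\frac{\bar n'-\bar n}{\bar n}=O(\bar n^{-1/3}).$$

Also $h_2(2\eta)=O(\bar n^{-1/3}\ln\bar n)$. This completes the proof of Theorem 4. ∎

Part (c) shows that the non-canonical character of momentum reversal imposes no classical floor on the heat. At fixed $T$ and $\omega$, the heat per mode tends to zero as $\hbar\to0$.

### C. Can the cost be avoided by calibration?

A single linear medium can be characterized once, with $n$ traversals, and then inverted without noise. For a nonlinear core this need not help, because the map seen by the learning field depends on the data.

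As a model, let a data register with $J$ values select one of $J$ independent Haar-random media. Allow the apparatus $P$ preliminary traversals, with the register in any superposition. Then reveal a uniformly random value $i$, supply the field, and allow $\kappa$ further traversals as in Sec. III. For $\bar n=0$,

$$\mathrm{Fid}\le(1+s^2)^{-(n-\kappa)}+\frac{2P}{\sqrt J}. \tag{16}$$

The proof is the standard hybrid argument [20]. Replace medium $i$ by the identity during the preliminary stage. This changes the state of the apparatus by at most twice the sum, over the $P$ traversals, of the norm of the component with register value $i$. Averaged over $i$, that is at most $2P/\sqrt J$.

The modified state is independent of medium $i$. Theorem 2 therefore applies once the other media are fixed, and Eq. (16) follows. If $J$ is exponentially large, no polynomial amount of calibration restores the echo.

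## VII. Conclusions

Time-reversal symmetry lets a classical field retrace its path through an unknown medium. For a quantum field, we have shown that any such echo amounts to a measurement of almost all modes, unless the number of passes is comparable to the size of the device.

This has three consequences for self-learning machines. First, phase conjugation is essentially the optimal way to produce the echo, and its noise cannot be engineered away. Second, at optical frequencies a few-pass echo of $n$ unknown bright amplitudes has a minimal heat of order $n\,k_BT$, for cores of bounded stiffness. Third, schemes that keep the learning parameters in quantum superposition [21] cannot obtain the inverse evolution they need from time-reversal symmetry alone. They need further structure, such as control over the sign of the Hamiltonian.

Two questions remain open. The bounds on noise and information are sharp, but we have not shown that the heat bound itself is attained. Our upper and lower bounds differ by a constant factor for $\bar n\lesssim1$ and by a power of $\bar n$ for hot fields. In addition, our results assume that the apparatus does not know the field, as in the definition of a self-learning machine. They do not decide whether an apparatus with a digital copy of all amplitudes must pay a similar price.

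## Appendix A: Proof of Eq. (10)

For $0\le r<1$,

$$D(\xi)\,r^{a^\dagger a}D(\xi)^\dagger=e^{-(1-r)|\xi|^2}\;e^{(1-r)\xi a^\dagger}\,r^{a^\dagger a}\,e^{(1-r)\bar\xi a}. \tag{A1}$$

Indeed, both sides have expectation value $e^{-(1-r)|\zeta-\xi|^2}$ in every coherent state $|\zeta\rangle$.

We have $\rho_\alpha=(1-t)D(\alpha)\,t^{a^\dagger a}D(\alpha)^\dagger$ and $\tau=(1-u)u^{a^\dagger a}$. Apply Eq. (A1) to $\rho_\alpha$, and use $u^{-a^\dagger a/2}a^\dagger u^{a^\dagger a/2}=a^\dagger/\sqrt u$. As matrices in the Fock basis,

$$\tau^{-1/2}\rho_\alpha\tau^{-1/2}=c\,e^{-(1-t)|\alpha|^2}\;e^{(1-t)\alpha a^\dagger/\sqrt u}\;r^{a^\dagger a}\;e^{(1-t)\bar\alpha a/\sqrt u}.$$

Now apply Eq. (A1) again, with $\xi=\lambda\alpha$ and $\lambda=(1-t)/[\sqrt u\,(1-r)]$. The coefficient of $|\alpha|^2$ in the scalar exponent becomes

$$\frac{(1-t)^2}{u-t}-(1-t)=\frac{(1-t)(1-u)}{u-t}=\frac1{\sigma^2}.$$

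This is Eq. (10).

## Appendix B: Growth of fluctuations in a nonlinear core

The following estimate is of the type introduced in Ref. [22]. Let $\psi_t$ be a purification of the evolving state, and let $z_t$ be the classical trajectory. Let $\Omega$ be the standard symplectic matrix, which is orthogonal. The Heisenberg equation is

$$\dot{\hat z}=\Omega\Big[B\hat z+\sum_l\nabla V_l(\hat z)\Big].$$

Each $\nabla V_l(\hat z)$ is a function of commuting quadratures. The spectral theorem and the bound on its Hessian therefore give

$$\Big(\sum_i\big\|[\partial_iV_l(\hat z)-\partial_iV_l(z_t)]\psi_t\big\|^2\Big)^{1/2}\le\sup\|\nabla^2V_l\|\;\delta ,$$

where $\delta$ is measured from $z_t$. The linear term obeys the same inequality with $\|B\|$. By the Cauchy–Schwarz inequality,

$$\frac{d}{dt}\delta^2=2\,\mathrm{Re}\sum_i\big\langle(\hat z_i-z_{t,i})\psi_t,\;(\dot{\hat z}_i-\dot z_{t,i})\psi_t\big\rangle\le2\beta\,\delta^2 .$$

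One pass thus multiplies $\delta$ by at most $e^\beta$, independently of $n$.
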